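# Cost Control and Market Thickness on Online Advertising Platforms: Ad Extinction and an Equal-Area Rule for Bid Caps

Claude

*Autonomous unpublished manuscript*

Advertising platforms subsidize new ads to keep their markets thick, and then leave each ad to a feedback controller that steers its cost per conversion toward a target. Ye et al. (2023) report the proportional-integral-derivative (PID) controller of a large platform, but their theory turns it off. We ask whether an ad survives this controller in a stationary market where a constant bid would meet the target in the long run. The answer depends on the upper limit placed on the bid. If this cap exceeds a level given by an equal-area rule, then with probability one the bid collapses to zero and the ad receives only finitely many conversions. This holds for all nonnegative gains, provided that the proportional or the integral gain is positive. Without an integral gain, the rule is sharp and we also determine the ad's lifetime. It has a power-law tail with an explicit exponent, and it scales linearly in the number of cold start conversions. For first-price auctions with linear supply, the critical cap is twice the target.

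*Key words:* Cold Start Problem, Online Advertising, PID Control, Stochastic Averaging

## 1. Introduction

An advertising platform earns more when many ads compete for each impression. Ye et al. (2023) show that early conversions help retain an ad, and they deliver these conversions by adding a *shadow bid* to each new ad. When the cold start ends, the shadow bid is removed. Delivery then depends on a *system bid*, which a PID controller lowers when the cost per conversion is above target and raises when it is below.

The controller they report (Appendix H, Eq. (40), of their manuscript) has two distinctive features. Its error signal is a ratio of cumulative totals, and it updates the bid multiplicatively. Their analysis sets all three gains to zero and attributes the loss of ads to advertisers' decisions. This leaves a natural question: *can the controller, on its own, remove a viable ad from the market?*

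One might expect that it cannot, since a cumulative average stabilizes and the corrections shrink. But the corrections also last longer. Under proportional control, after $N$ conversions the error is of order $N^{-1/2}$ and keeps its sign for about $N^{1/2}$ periods. The bid therefore swings by a constant amount at every age. A large downswing leaves the ad with too little traffic to repay its cost overrun, so the error stays negative and the controller keeps cutting.

Our goal is to establish when this happens and how long it takes. We make three contributions.

**An Equal-Area Rule for Extinction.** If the bid cap exceeds an explicit level, the ad dies almost surely from every initial state, however small the gains are. Without an integral gain, any lower cap lets a well-started ad live forever with high probability. Thus a limit on high bids prevents a collapse at low bids.

**The Lifetime Distribution.** Without an integral gain, and with a cap above the critical level, the probability of more than $n$ conversions is $n^{-\theta+o(1)}$. The exponent $\theta$ is the principal eigenvalue of an explicit one-dimensional operator.

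**A Mechanical Source of Cold Start Reward.** Ye et al. posit a reward that is linear in cold start conversions up to a target. We show that the controller itself produces a linear reward, with no learning or advertiser response, and we compute its coefficient.

Section 2 reviews related work, Section 3 gives the model, and Section 4 states the results. Section 5 applies them to cold start, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

Three bodies of work are relevant: cold start and bid control in practice, the theory of automated bidding, and stochastic averaging.

Zhang et al. (2016) and Yang et al. (2019) apply feedback control to advertising costs, and Zhou et al. (2026) tune PID gains by reinforcement learning. These studies evaluate their controllers empirically. Ye et al. (2023) run shadow bidding on top of such a controller in a field experiment. We know of no earlier analysis of the long-run behavior of their recursion.

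The closest theory concerns controllers driven by a *per-period* imbalance. Balseiro et al. (2022) prove regret bounds for dual-based PID controllers in online allocation. Feng et al. (2023) obtain $\tilde O(\sqrt T)$ regret under a return-on-spend constraint. Fikioris et al. (2026) study whether a rival can manipulate a pacing controller. Paes Leme et al. (2024) find cycles generated by interactions among several bidders. None of these results covers a cumulative-ratio error, and the failure we identify needs only one bidder.

Our methods have classical sources. Slow diffusion of an oscillator's energy goes back to Kramers (1940); see Freidlin and Wentzell (2012). We use perturbed test functions (Kushner 1984), supermartingale bounds on passage times (Aspandiiarov et al. 1996), and an instability function in the style of Chetaev (see Khalil 2002). Breiman (1967) and Shepp (1967) found similar eigenvalue exponents for exit from square-root boundaries. We borrow the name of our rule from the equal-area criterion for power systems (Kundur 1994).

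## 3. Background and Model

### 3.1. The Bidding System

We follow one ad from the end of its cold start, in a stationary market. A period is the interval between two controller updates. Under optimized cost-per-mille billing, the ad pays for many impressions, each with a small chance of converting. We therefore take spending to be deterministic given the bid, and conversions to be Poisson.

At bid $b$, the ad expects $\mu(b)$ conversions per period and pays $\mu(b)\pi(b)$. A first-price auction with accurate predictions has $\pi(b)=b$. Other choices of $\pi$ allow for second-price auctions and biased predictions.

We measure money in units of the target cost, so our gains are the platform's gains multiplied by the target. We scale bids so that the break-even bid is $1$. Bids are limited to $[0,\bar b]$ with $\bar b>1$. Ye et al. mention such preset upper bounds in their Section 3.1.

**ASSUMPTION 1.** *On $[0,\bar b]$, we have $\mu(b)=b\,\omega(b)$, where $\omega$ is smooth and positive. The function $\pi$ is smooth and nonnegative, with $\pi'>0$ and $\pi(1)=1$.*

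Under this assumption every positive bid wins some traffic. Corollary 1 treats reserve prices and other supply curves.

Let $N_t$ be cumulative conversions, and let the *surplus* $S_t$ be $N_t$ minus cumulative cost. Then $S_t/N_t$ is the target minus the realized cost per conversion.

> **PID Bidding (Eq. (40) of Ye et al., with a cap)**
>
> **Parameters:** Gains $k_p,k_i,k_d\ge0$ and cap $\bar b$.
>
> **Initialization:** $N_0=m\ge1$, $S_0\le m$, $e_0=S_0/m$, $J_0\in\mathbb R$, $b_1\in[0,\bar b]$.
>
> **For** $t=1,2,\dots$ **do**
>
> **Step 1:** Observe $X_t\sim\mathrm{Poisson}(\mu(b_t))$. Set $N_t=N_{t-1}+X_t$ and $S_t=S_{t-1}+X_t-\mu(b_t)\pi(b_t)$.
>
> **Step 2:** Set $e_t=S_t/N_t$, $J_t=J_{t-1}+e_t$, and $v_t=k_pe_t+k_iJ_t+k_d(e_t-e_{t-1})$.
>
> **Step 3:** Set $b_{t+1}=b_t(1+v_t)$, clipped to $[0,\bar b]$.

The initial state is whatever the cold start leaves behind. In particular, $m$ is the number of cold start conversions.

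### 3.2. Definition of Lifetime and Energy

The *lifetime* of the ad is $L=\lim_tN_t$, and the ad *dies* if $L<\infty$. We may write
$$N_t=m+\Pi(\Lambda_t),\qquad \Lambda_t=\sum_{j\le t}\mu(b_j),$$
for a unit-rate Poisson process $\Pi$. Almost surely, the ad dies exactly when $\Lambda_\infty<\infty$. In that case $b_t\to0$ and $S_t$ converges. By contrast, the constant bid $1$ gives $L=\infty$ and $e_t\to0$.

Define the expected overspend $F$ and the potential $V$ by
$$F(b)=\mu(b)(\pi(b)-1),\qquad V(b)=\int_1^b\frac{F(x)}x\,dx,$$
and put $h_*=V(0)$ and $\bar h=V(\bar b)$. We call the cap *loose* if
$$\bar h-h_*=\int_0^{\bar b}\frac{F(x)}x\,dx>0,\tag{1}$$
and *tight* if this integral is negative. On a logarithmic bid axis, (1) compares the area of overspending above the break-even bid with the area of saving below it.

When $k_i=0$, we also define the scaled surplus and the *energy*:
$$z_t=S_t/\sqrt{N_t},\qquad H(b,z)=V(b)+\tfrac12k_pz^2,\qquad H_t=H(b_{t+1},z_t).$$

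## 4. Extinction and Lifetime

### 4.1. The Equal-Area Rule

**THEOREM 1 (Equal-Area Rule).** *Suppose Assumption 1 holds.*

*(a) If the cap is loose and $k_p+k_i>0$, then $L<\infty$ almost surely, from every initial state.*

*(b) If the cap is tight, $k_p>0$ and $k_i=0$, then for every $h_0<h_*$ there is a constant $C$ such that $\mathbb P(L<\infty)\le Cm^{-1/2}$ whenever $H_0\le h_0$.*

For intuition, take $k_i=0$. The bid oscillates in the potential $V$, and conversion noise slowly changes the energy of the oscillation. The potential has finite height $h_*$ at the zero bid, so a swing with more energy is fatal. Contact with the cap reduces the energy to $\bar h$, which protects the ad when $\bar h<h_*$.

**COROLLARY 1.** *Let $k_p+k_i>0$.*

*(a) Under Assumption 1, for any cap and any $0<b_-<b_+<\bar b$, the bid almost surely lies outside $[b_-,b_+]$ at arbitrarily late times. In particular, it almost surely does not converge to the break-even bid.*

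*(b) Keep the assumption on $\pi$, but let $\mu$ be smooth and positive on $[\underline b,\bar b]$ and arbitrary below $\underline b\in(0,1)$. If $V(\bar b)>V(\underline b)$, the bid almost surely falls below $\underline b$.*

A bid floor or a permanent shadow bid prevents literal extinction by keeping the conversion rate positive. Corollary 1 shows that large swings remain.

### 4.2. Analysis of the Lifetime

Let the cap be loose, with $k_p>0$ and $k_i=0$. Define
$$a(h)=\int\sqrt{(h-V(b))_+}\;\omega(b)\,db,\qquad r(h)=\int\sqrt{(h-V(b))_+}\;F'(b)\,db,$$
$$\mathcal Lf=\frac{k_pa}{2a'}f''+\Big(\frac{k_p}2-\frac{a+2k_dr}{2a'}\Big)f'.\tag{2}$$
Informally, $\mathcal L$ generates the motion of the energy on the time scale $\log N$. For real $s$, let $f_s$ be the smooth solution of $\mathcal Lf_s+sf_s=0$ with $f_s(0)=1$, and put
$$\theta=\min\{s>0:\ f_s(h_*)=0\}.$$
Lemma 1 shows that these objects are well defined.

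**THEOREM 2 (Power-Law Lifetime).** *Suppose Assumption 1 holds, the cap is loose, $k_p>0$ and $k_i=0$.*

*(a) For $0<s<\theta$, there is a constant $C_s$ with $\mathbb E[L^s]\le C_sm^s$ from every initial state.*

*(b) For every $h_0<h_*$ there is $m_0$ such that, if $m\ge m_0$ and $H_0\le h_0$, then*
$$\mathbb P(L>n)=n^{-\theta+o(1)}\qquad(n\to\infty).$$

*(c) Let $m\to\infty$ with $H_0\to h<\infty$. For every real $s<\theta$,*
$$\mathbb E[(L/m)^s]\to\begin{cases}f_s(h)/f_s(h_*),&h<h_*,\\ 1,&h>h_*.\end{cases}$$

The exponent does not depend on which loose cap is used. Taking $s\le0$ in part (c) shows that $L/m$ converges in distribution.

The proof has three steps. Lemma 2 expands the one-period drift with an error proportional to $\mu(b)$, so the expansion remains useful as the bid vanishes. Lemma 3 averages over the oscillation. Lemma 4 shows that energy above $h_*$ is fatal. A positive integral gain changes the time scale, and Appendix C treats it by a separate argument.

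## 5. Implications for Cold Start

Suppose the auction is first-price and the highest competing bid is uniformly distributed, so that $\pi(b)=b$ and $\mu(b)=\nu b$. Here $\nu$ is the expected number of conversions per period at the target bid.

**COROLLARY 2 (Linear Supply).** *The cap is loose if and only if $\bar b>2$. In that case, for $k_p>0$ and $k_i=0$,*
$$f_s(h)={}_1F_1\Big(-\frac{2s}{1+2k_d};\,1;\,\frac{(1+2k_d)h}{k_p}\Big),\qquad h_*=\frac\nu2.$$
*If also $k_d=0$, then $\theta>1$ if and only if $k_p>\frac{2+\sqrt2}4\nu$. When this holds, $m\to\infty$ and $H_0\to0$,*
$$\frac{\mathbb E[L]}m\to\frac1{1-2x+x^2/2},\qquad x=\frac\nu{2k_p}.$$

We draw three conclusions for a loose cap and $k_i=0$.

First, cold start conversions multiply the lifetime but leave its tail exponent unchanged. If $\theta>1$ and $h<h_*$, each one yields asymptotically $f_1(h)/f_1(h_*)-1$ later conversions. This is a model-based counterpart of the reward-to-bid ratio $\beta_j/b_j$, which Ye et al. set to $2$ following business practice.

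Second, the way a subsidy is delivered matters. The platform's earlier heuristic raised the system bids of new ads to their caps. An ad handed to the controller at a loose cap has $H_0\ge\bar h>h_*$, and so falls in the second case of Theorem 2(c). A shadow bid buys traffic without forcing the system bid upward.

Third, the threshold is reached at moderate gains. An ad that obtains ten conversions in three days, with hourly updates, has $\nu\approx0.14$. Its threshold gain is $k_p\approx0.12$, at which a 10% cost overrun lowers the bid by 1.2% per hour. Ye et al. do not report their gains, so this calculation only illustrates the scale.

## 6. Discussion and Conclusion

A cost controller can thin an advertising market even when every advertiser is willing to stay. Without an integral gain, a cap below the equal-area level prevents this with high probability.

Some cases remain open. For $k_i>0$ we prove extinction under loose caps, but determine neither the lifetime tail nor the outcome under tight caps. We do not treat equality in (1). Theorem 1(b) and Theorem 2(b, c) concern large $m$, and we have not quantified their accuracy at the practical target of ten conversions. Finally, our results concern the published recursion in a stylized market. Production systems may have further safeguards, and the share of observed attrition caused by the controller is an empirical question.

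## References

Aspandiiarov, S., R. Iasnogorodski, M. Menshikov. 1996. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Annals of Probability* **24**(2) 932–960.

Balseiro, S. R., H. Lu, V. Mirrokni, B. Sivan. 2022. Analysis of dual-based PID controllers through convolutional mirror descent. arXiv:2202.06152.

Breiman, L. 1967. First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium*.

Feng, Z., S. Padmanabhan, D. Wang. 2023. Online bidding algorithms for return-on-spend constrained advertisers. *Proceedings of the ACM Web Conference*.

Fikioris, G., B. Sivan, É. Tardos. 2026. Learning vs. optimizing bidders in budgeted auctions. arXiv:2604.08517.

Freidlin, M. I., A. D. Wentzell. 2012. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Khalil, H. K. 2002. *Nonlinear Systems*, 3rd ed. Prentice Hall.

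Kramers, H. A. 1940. Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* **7**(4) 284–304.

Kundur, P. 1994. *Power System Stability and Control*. McGraw-Hill.

Kushner, H. J. 1984. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

Paes Leme, R., G. Piliouras, J. Schneider, K. Spendlove, S. Zuo. 2024. Complex dynamics in autobidding systems. *Proceedings of the ACM Conference on Economics and Computation*.

Shepp, L. A. 1967. A first passage problem for the Wiener process. *Annals of Mathematical Statistics* **38**(6) 1912–1914.

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.

Yang, X., Y. Li, H. Wang, D. Wu, Q. Tan, J. Xu, K. Gai. 2019. Bid optimization by multivariable control in display advertising. *Proceedings of KDD*, 1966–1974.

Ye, Z., D. J. Zhang, H. Zhang, R. Zhang, X. Chen, Z. Xu. 2023. Cold start to improve market thickness on online advertising platforms: Data-driven algorithms and field experiments. *Management Science* **69**(7).

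Zhang, W., Y. Rong, J. Wang, T. Zhu, X. Wang. 2016. Feedback control of real-time display advertising. *Proceedings of WSDM*, 407–416.

Zhou, Y., Q. Chen, F. Feng, J. Loh, M. Ben Ayed, L. Yang, A. Curelea, J. Xu. 2026. Reinforcement learning for controller parameters in the auto-bidding system at Pinterest. arXiv:2610.33248.

# Appendices

## Appendix A: Table of Notations

| Notation | Description |
|---|---|
| $b,S,N,e,z,J$ | Current state: $b_{t+1},S_t,N_t,e_t,z_t,J_t$ |
| $X$ and $D=X-\mu\pi$ | Conversions and change in surplus in the coming period |
| $b^+,N^+,e^+,\dots$ | Values one period later |
| $\tilde b$ | The next bid before clipping |
| Drift | Conditional expected one-period increment |
| $T_n$ | First time that $N_t>n$ |
| $C_b^3$ | Functions on $\mathbb R^2$ with bounded continuous derivatives of orders $0$ to $3$ |
| $C,c$ | Positive constants that may change from line to line |

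## Appendix B: Supporting Arguments without an Integral Gain

Throughout this appendix, $k_i=0$ and $k_p>0$. Extend $\omega$ and $\pi$ smoothly to $\mathbb R$ so that $\omega>0$, $\pi'>0$ and $V(b)\to\infty$ as $|b|\to\infty$. Drift estimates are stated for large $N$. Since $N_t\ge m$, they hold along the whole path when $m$ is large.

### B.1. Preliminaries

We use three elementary facts. Since $S\le N$, both $e^+$ and $z^+$ are nondecreasing in $X$, and
$$e^+-e=\frac{X(1-e)-\mu\pi}{N+X}\ge-\frac CN,\qquad z^+\ge z-\frac C{\sqrt N}.\tag{3}$$
Since $\mathbb E[X^j]\le C_j\mu$ for every $j\ge1$,
$$\text{the drift of }N^s\text{ is }\mu N^{s-1}\big(s+O(1/N)\big).\tag{4}$$
A Poisson variable conditioned to be at least $k$ exceeds $k$ by stochastically no more than a Poisson variable with the original mean. Hence, for $s>0$ and all large $n\ge m$,
$$\mathbb E[N_{T_n}^s;\,T_n<\infty]\le(2n)^s\,\mathbb P(L>n).\tag{5}$$

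**LEMMA 1 (Eigenfunctions).** *The coefficients of $\mathcal L$ are smooth on $[0,\infty)$. The solution $f_s$ exists, is unique, and is continuous in $(s,h)$. The number $\theta$ is positive and finite. Moreover:*

- *if $s<\theta$, then $f_s>0$ on $[0,h_*]$;*
- *$f_\theta>0$ on $[0,h_*)$;*
- *if $s>\theta$, then $f_s$ takes a negative value in $(0,h_*)$.*

*Proof of Lemma 1.* Because $V''(1)>0$, the map $b\mapsto\operatorname{sgn}(b-1)\sqrt{V(b)}$ is a smooth diffeomorphism. Changing variables gives
$$a(h)=h\int_{-1}^1\sqrt{1-u^2}\,\psi(\sqrt h\,u)\,du,\qquad a'(h)=\frac12\int_{-1}^1\frac{\psi(\sqrt h\,u)}{\sqrt{1-u^2}}\,du,$$
with $\psi$ smooth and positive. A smooth even function of $\sqrt h$ is smooth in $h$. Thus $a/h$ and $a'$ are smooth and positive, and likewise $r/h$ is smooth.

Put $\rho(h)=\exp\{-k_p^{-1}\int_0^h(1+2k_dr/a)\}$. Then $\mathcal Lf=k_p(a\rho f')'/(2a'\rho)$, and the equation for $f_s$ becomes
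$$f_s'(h)=-\frac{2sh}{k_p\,a(h)\rho(h)}\int_0^1(a'\rho f_s)(hu)\,du,\qquad f_s(0)=1.$$
Picard iteration gives a unique continuous solution, continuous in $s$. The formula then gives smoothness, and shows that $f_s\ge1$ for $s\le0$.

For large $s$, Sturm comparison gives a zero in $(h_*/2,h_*)$. So there is a least $s>0$ for which $f_s$ vanishes somewhere in $[0,h_*]$. Zeros are simple, so an interior zero would persist for slightly smaller $s$. The only zero is therefore $h_*$, and this least $s$ equals $\theta$.

For $s>\theta$, Green's identity gives
$$\frac{2(s-\theta)}{k_p}\int_0^{h_*}a'\rho f_sf_\theta=(a\rho f_sf_\theta')(h_*).$$
Since $f_\theta'(h_*)<0$, this is impossible if $f_s\ge0$ on $[0,h_*]$. □

Define operators $\mathcal A$ and $\mathcal B$ by
$$\mu\,\mathcal Ag=k_pbz\,g_b-Fg_z,$$
$$\mu\,\mathcal Bg=-(k_p+k_d)bFg_b-\tfrac12\mu zg_z+\tfrac12k_p^2b^2z^2g_{bb}-k_pbzFg_{bz}+\tfrac12(\mu+F^2)g_{zz}.$$
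After the factor $\mu=b\omega$ is canceled, both have smooth coefficients on $\mathbb R^2$. Note that $\mathcal AH=0$. Any smooth branch $\vartheta$ of the polar angle of $(b-1,z)$ satisfies
$$\mathcal A\vartheta=-\frac{(b-1)(\pi-1)+k_pz^2/\omega}{(b-1)^2+z^2}\le-c\qquad(0\le b\le\bar b).\tag{6}$$

**LEMMA 2 (One-Period Expansion).** *Let $\mathcal K\subset[0,\bar b]\times\mathbb R$ be compact, let $s\in\mathbb R$, and let $g\in C_b^3$ satisfy $g_b\ge0$ in a neighborhood of $\mathcal K\cap\{b=\bar b\}$. Uniformly over $(b,z)\in\mathcal K$, the drift of $N^sg(b,z)$ is at most*
$$\mu N^s\big\{N^{-1/2}\mathcal Ag+N^{-1}(\mathcal Bg+sg)+O(N^{-3/2})\big\}.$$
*If $\mathcal K$ does not meet $\{b=\bar b\}$, the drift equals this expression.*

*Proof of Lemma 2.* Put $\epsilon=N^{-1/2}$. Let $\mathcal R$ denote any term bounded in absolute value by $C(\mu+X^j)$ for some $j\ge1$, so that $\mathbb E|\mathcal R|=O(\mu)$. The recursion gives
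$$z^+=z+\epsilon D-\tfrac12\epsilon^2zX+\epsilon^3\mathcal R,$$
$$\tilde b=b+\epsilon k_pbz+\epsilon^2(k_p+k_d)bD+\epsilon^3\mathcal R,$$
$$(N^+/N)^s=1+s\epsilon^2X+\epsilon^4\mathcal R.$$
We have $b=O(\mu)$, $\mathbb ED=-F$ and $\mathbb ED^2=\mu+F^2$. Taylor's formula now proves the equality with $\tilde b$ in place of $b^+$.

It remains to account for clipping. By (3), $\tilde b\ge0$. The event $X>N^{1/4}$ contributes $O(\mu N^{s-3/2})$, by the moment bounds on $X$. Outside this event, the state moves by $O(N^{-1/4})$. Clipping then occurs only near $\mathcal K\cap\{b=\bar b\}$, where it cannot increase $g$. □

**LEMMA 3 (Averaging).** *Let $h_1<\bar h$, $s\in\mathbb R$ and $\eta>0$. Let $f$ be smooth on $[0,\infty)$ and eventually constant. There is a bounded function $g$ such that*
$$G=N^s\big(f(H)+N^{-1/2}g(b,z)\big)$$
*has drift within $\eta\mu N^{s-1}$ of $\mu N^{s-1}(\mathcal Lf+sf)(H)$ whenever $H\le h_1$ and $N$ is large.*

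*Proof of Lemma 3.* Using $bV'=F$ and $b^2V''=bF'-F$, we compute
$$\mathcal B(f\circ H)=\tfrac12k_p^2z^2f''+\Big[\tfrac12k_p(1-z^2)-k_dF(\pi-1)+\mathcal A\big(\tfrac12k_pzF+\tfrac16k_p^2z^3\big)\Big]f'.$$
The flow $\Phi_u$ of the vector field $\mathcal A$ runs around the closed curves $H=h$, with period proportional to $a'(h)$. The time it spends in $db$ is proportional to $\omega\,(h-V)^{-1/2}db$.

Over such an orbit, $k_pz^2=2(h-V)$ has mean $a/a'$. Since $\omega(\pi-1)=V'$, integration by parts shows that $F(\pi-1)$ has mean $r/a'$. Every term of the form $\mathcal A(\cdot)$ has mean zero. By (2), the smooth function
$$\phi=\mathcal B(f\circ H)-(\mathcal Lf)\circ H$$
therefore has mean zero on every orbit.

Set $g=\int_0^T(1-u/T)\,\phi\circ\Phi_u\,du$, cut off outside a neighborhood of $\{H\le h_1\}$. On $\{H\le h_1\}$ the periods are bounded, so
$$\phi+\mathcal Ag=\frac1T\int_0^T\phi\circ\Phi_u\,du=O(1/T).$$
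Choose $T$ large, and apply the equality in Lemma 2 to both terms of $G$. □

**LEMMA 4 (High Energy Is Fatal).** *Let $h_*<h_*+\delta<\bar h$, and let $m\to\infty$.*

*(a) For fixed $R$, $L/m\to1$ in probability, uniformly over initial states with $H_0\ge h_*+\delta$ and $|z_0|\le R$.*

*(b) There is $C_0\ge1$ such that $\mathbb P(L>C_0m)\to0$, uniformly over all initial states with $H_0\ge h_*+\delta$.*

*Proof of Lemma 4.* **Part (a).** Put $R_1=\bar h+k_pR^2/2$, so that $H_0\le R_1$. Let $\sigma$ be the first time that $H$ leaves the interval $I=(h_*+\delta/2,\,R_1+1)$. Let $\mathcal K$ be the set of states with $H$ in the closure of $I$.

Choose a smooth $\chi\ge0$ that vanishes on $[h_*+\delta,R_1]$, equals $1$ outside $I$, and is nondecreasing above $h_*+\delta$. Lemma 2 applies to $\chi(H)$ and bounds its drift by $C\mu/N$. The drift of $\log N$ is at most $\mu/N$.

The set $\mathcal K$ misses the ray $\{z=0,\ b\le1\}$. Take a branch $\vartheta\ge0$ cut along this ray. Let $\psi\in C_b^3$ be nonnegative and equal to $\vartheta+KH$ near $\mathcal K$. For large $K$ we have $\psi_b\ge0$ near the cap, because $V'(\bar b)>0$. By (6) and Lemma 2, $N^{-1/2}\psi$ has drift at most $-c\mu/N$.

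For a large constant $C'$, the process
$$\chi(H)+\log(N/m)+C'N^{-1/2}\psi,$$
stopped at $\sigma$, is thus a nonnegative supermartingale. It starts at $O(m^{-1/2})$. Fatou's lemma gives
$$\mathbb P(\sigma<\infty)+\mathbb E[\log(L/m);\,\sigma=\infty]=O(m^{-1/2}).$$

**Part (b).** Fix a large $R$ with $k_p(R-1)^2/2\ge\bar h$. By part (a), only the case $|z_0|>R$ remains.

Suppose $z_0>R$, and put $C_1=2+2/(\pi(\bar b)-1)$. While $z>R$ and $N\le C_1m$, (3) gives $v^+\ge c/\sqrt m$. A positive bid then grows geometrically until it reaches the cap, and stays there. The periods below the cap contribute $O(\sqrt m)$ to $\Lambda$, so
$$S_t\le m+\Pi(\Lambda_t)-\pi(\bar b)\Lambda_t+O(\sqrt m).$$
By the law of large numbers, with probability tending to one, the right side becomes negative before $N$ can reach $C_1m$. Hence either $L\le C_1m$, or $z$ falls to $R$ or below while $N\le C_1m$. At that time $z\ge R-1$ by (3), and part (a) applies.

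Suppose $z_0<-R$. With probability tending to one, $\Pi(\sqrt m)\le2\sqrt m$, and no subinterval of $[0,\sqrt m]$ of length at most $\max\mu$ contains more than $m^{1/4}$ points. Work on this event. As long as $\Lambda_t\le\sqrt m$,
$$e_{t-1}\le-\frac{R-2}{2\sqrt m},\qquad e_t-e_{t-1}\le m^{-3/4}(1+|e_{t-1}|).$$
It follows that $v_t\le k_pe_{t-1}/2\le-k_p(R-2)/(4\sqrt m)$. Summing the geometrically decreasing bids gives $\Lambda_{t+1}\le C\sqrt m/(R-2)$, which is at most $\sqrt m$ for large $R$. By induction this holds forever, so $L\le m+2\sqrt m$.

Taking $C_0=2C_1$ completes the proof. □

### B.2. Proof of Theorem 1(b)

Choose $\max(h_0,\bar h)<h_1<h_2<h_*$. Let $\mathcal K$ be the set of states with $H\le h_2$, and put $u=(H-h_1)_+$. Take a branch $\vartheta\ge0$ cut along the ray $\{z=0,\ b\ge1\}$. Where this ray meets $\mathcal K$ we have $H\le\bar h$, so $u$ vanishes nearby.

The function $g=u^4(\vartheta+K)$ is therefore $C^3$ near $\mathcal K$. For large $K$,
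$$g_b=u^3\big[4V'(\vartheta+K)+u\vartheta_b\big]\ge0$$
near the cap. Blend $g$ with the constant $1$ outside a neighborhood of $\mathcal K$. The result is a nonnegative $C_b^3$ function that is bounded away from zero at all states with $H\ge h_2$.

On $\mathcal K$ we have $\mathcal Ag\le-cu^4$ and $|\mathcal Bg|\le Cu^2$. By Lemma 2, the drift of $g$ is at most
$$\mu\big(-cN^{-1/2}u^4+CN^{-1}u^2+CN^{-3/2}\big)\le C'\mu N^{-3/2},$$
where the inequality follows by maximizing over $u^2$. By (4), $g+4C'N^{-1/2}$ is a nonnegative supermartingale until $H$ reaches $h_2$. It starts at $4C'm^{-1/2}$, so $H$ reaches $h_2$ with probability $O(m^{-1/2})$.

Otherwise $V(b_t)<h_2<V(0)$ forever. The bid is then bounded away from zero, and $L=\infty$. Enlarging $C$ covers small $m$. □

### B.3. Proof of Theorem 2

We use the convention $N_\infty=L$.

**Part (a).** Choose $s<s_1<s_2<\theta$. Choose $\delta>0$ with $h_*+\delta<\bar h$ and $f_{s_2}>0$ on $[0,h_*+\delta]$. Let $f$ equal $f_{s_2}$ on this interval, and be positive and eventually constant beyond it. On the interval,
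$$\mathcal Lf+s_1f=-(s_2-s_1)f<0.$$
Let $\sigma$ be the first time that $H\ge h_*+\delta$. Lemma 3 gives a process $G$, comparable to $N^{s_1}$, that is a supermartingale until $\sigma$. Hence $\mathbb E[N_\sigma^{s_1}]\le Cm^{s_1}$. Applying Lemma 4(b) at time $\sigma$ gives, uniformly over initial states,
$$\mathbb P(L>Am)\le C(A/C_0)^{-s_1}+o(1)\qquad(m\to\infty).$$
Fix $A>1$, and then $m_0$, so that this is at most $\frac12(2A)^{-s}$ for all $m\ge m_0$.

For such $m$, let $\tau_0=0$ and let $\tau_{j+1}$ be the first time that $N>AN_{\tau_j}$. By (5) and the strong Markov property,
$$\mathbb E[N_{\tau_j}^s;\,\tau_j<\infty]\le2^{-j}m^s.$$
Almost surely there is therefore a last finite $\tau_j$, and $L\le AN_{\tau_j}$ for that index. Thus $\mathbb E[L^s]\le2A^sm^s$. For $m<m_0$, apply this bound at time $T_{m_0}$ and use (5).

This also proves Theorem 1(a) when $k_i=0$.

**Part (b).** The upper bound follows from part (a) and Markov's inequality.

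For the lower bound, take any $s>\theta$ sufficiently close to $\theta$. By Lemma 1, $f_s>0$ on $[0,h_0]$ and $f_s(h_2)<0$ for some $h_2\in(h_0,h_*)$. Choose $0<\gamma<-f_s(h_2)$. Let $f=f_s+\gamma$ on $[0,h_2]$, and let $f$ be negative and eventually constant beyond $h_2$. Then $\mathcal Lf+sf=s\gamma>0$ on $[0,h_2]$.

Let $\sigma$ be the first time that $H\ge h_2$. For large $m$, Lemma 3 gives a process $G$ that is a submartingale until $\sigma$, with
$$G_0\ge cm^s,\qquad |G|\le CN^s,\qquad G_\sigma<0.$$
Before $\sigma$ the bid is bounded away from zero, so $\sigma\wedge T_n$ is almost surely finite. Optional stopping and (5) give, for $n\ge m$,
$$cm^s\le C\,\mathbb E[N_{T_n}^s;\,T_n<\sigma]\le C(2n)^s\,\mathbb P(L>n).\tag{7}$$

Fix one such $s$, and let it determine $m_0$. The first inequality in (7) shows that, for every $n$, the process has positive probability of reaching a state with $N>n$ and $H<h_2$. Apply (7) from such a state, with $h_2$ in place of $h_0$ and an exponent $s'>\theta$ arbitrarily close to $\theta$. This yields $\mathbb P(L>n)\ge c_{s'}n^{-s'}$ from the original state, as required.

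**Part (c).** Choose $s'\in(\max(s,0),\theta)$. By part (a), the variables $(L/m)^s$ are uniformly integrable. If $h>h_*$, the claim follows from Lemma 4(a).

Let $h<h_*$. By (4) and part (a), for every real $s<\theta$,
$$\mathbb E\sum_t\mu(b_{t+1})N_t^{s-1}\le Cm^{s-s'}\,\mathbb E[L^{s'}]\le Cm^s.\tag{8}$$
Take a small $\delta>0$, and let $\sigma$ be the first time that $H\ge h_*+\delta$. Let $f=f_s$ on $[0,h_*+\delta]$. Continue $f$ so that it is eventually constant and $f=f_s(h_*)+O(\delta)$ on $[h_*,\infty)$.

If $\sigma=\infty$, the ad dies and $b_t\to0$, so $H_\infty$ exists and is at least $h_*$. Thus $f(H_\sigma)=f_s(h_*)+O(\delta)$ in all cases. Lemma 3, (8) and dominated convergence give
$$\mathbb E[(N_\sigma/m)^sf(H_\sigma)]=f_s(h)+O(\eta)+o(1),$$
where $\eta>0$ is arbitrary.

Since $\mathbb P(X>N^{1/4})\le C\mu N^{-2}$, (8) with $s=-1$ shows that a jump of this size ever occurs with probability $O(1/m)$. In the absence of such jumps, $z_\sigma$ is bounded. Lemma 4(a) therefore gives $L/N_\sigma\to1$ in probability. By uniform integrability, every limit point of $\mathbb E[(L/m)^s]$ is $f_s(h)/f_s(h_*)+O(\delta)$. Let $\delta\to0$. □

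## Appendix C: Proof of Theorem 1(a) with an Integral Gain

Let $k_i>0$. We show that a surviving bid must reach the cap infinitely often, and that a late departure from the cap is fatal.

We use the martingale strong law (Williams 1991, Sections 12.13–12.14): a locally square-integrable martingale $M$ converges where $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_t)$ elsewhere.

Almost surely on $\{L=\infty\}$, the following hold:

- all bids are positive, so $v_t>-1$;
- $N_t\sim\Lambda_t\to\infty$, and so $\sum_t\mu(b_{t+1})/N_t=\infty$;
- eventually $|e_t|\le\bar e:=1+\pi(\bar b)$.

### C.1. A Surviving Bid Reaches the Cap Infinitely Often

Extend $V$ from $[0,\bar b]$ to a function with bounded first and second derivatives. Put
$$p=k_iJ+k_pe,\qquad U=S^2/N,\qquad q=|e|+1/N,\qquad \Psi=U+\mu p^2+\mu/N.$$
Consider one unclipped step from a state with $|e|\le\bar e$. Writing $d=e^+-e$, we have
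$$p^+=p+k_ie+(k_i+k_p)d,\qquad v^+=p^+ +k_dd,\qquad \tilde b=b+bv^+.$$
By (3), $|d|\le C(X+\mu)/N$ and $\mathbb Ed=-F/N+O(\mu q/N)$. Expanding each increment gives the following drifts.

| Function | Increment | Drift |
|---|---|---|
| $V(b)$ | $Fv^+ +O\big((bv^+)^2\big)$ | $Fp+O(\mu q+\mu p^2)$ |
| $Sp$ | $Dp+(S+D)(p^+-p)$ | $-Fp+k_iU+O(\mu q)$ |
| $bp$ | $bv^+p^+ +b(p^+-p)$ | at least $\frac12bp^2-C\mu q$ |
| $U$ | $(S+D)^2/(N+X)-S^2/N$ | $(\mu+F^2-2SF)/N+O(\mu q^2)$ |
| $(1-b)e$ | $(1-b)d-bv^+e^+$ | $(b-1)F/N+O(\mu q^2+\mu\lvert p\rvert q)$ |

Define
$$W=V(b)+Sp+A_1bp+A_2U+A_3(1-b)e,$$
with constants chosen in the following order.

1. For every $\gamma>0$ we have $\mu q\le\gamma U+C_\gamma\mu/N$. So for large $A_1$, the first three terms have total drift at least $\frac34k_iU+\mu p^2-C_1\mu/N$.
2. Take $A_2=C_1+1$.
3. Since $F^2\le C(b-1)F$, we can choose $A_3$ so that $2A_2|SF|/N\le\frac14k_iU+A_3(b-1)F/N$.

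The remaining errors satisfy $\mu q^2\le C\Psi/N$ and $\mu|p|q\le C\Psi/\sqrt N$. Hence $W$ has drift at least $c\Psi$ for large $N$.

Raising the number of conversions from $0$ to $X$ changes $S^+$ by $X$. It changes each of $e^+,p^+,v^+,\tilde b$ by $O(X/N)$. It therefore changes the next value of $W$ by at most $C(|p|+q)X^2$, so the conditional variance of $W$ is at most $C\Psi$.

Apply the strong law to the centered unclipped increments of $W$, over the periods in which $|e|\le\bar e$ and $N$ is large. On $\{L=\infty\}$ we have $\sum_t\Psi_t=\infty$. If, in addition, clipping occurs only finitely often, then $W_t\to\infty$.

We derive a contradiction from this. Without clipping, $|bv^+|\le\bar b$. Since $v^+-p$ is bounded, so is $bp$. At any time with $S\ge0>S^+$ we have $0\le S\le Cb$, so $W$ is bounded along such times. There are thus only finitely many of them, and $S_t$ eventually has one sign.

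Next, $\mathbb P(D\ge\frac12)\ge c\mu$, and $D\ge\frac12$ forces $|S|+|S^+|\ge\frac12$. The strong law gives $\sum_t\mathbf 1\{D_{t+1}\ge\frac12\}/N_t=\infty$. Since $N_{t+1}/N_t\to1$, it follows that $\sum_t|e_t|=\infty$. Thus $J_t\to\pm\infty$ and $v_t\to\pm\infty$, which forces clipping at arbitrarily late times.

Clipping at zero kills the ad. So, almost surely on $\{L=\infty\}$, the bid reaches the cap infinitely often.

### C.2. A Late Departure from the Cap Is Fatal

Put $b^\circ=(1+\bar b)/2$. Since the cap is loose, we can choose $\eta>0$ such that $\pi(b^\circ)>1+2\eta$ and
$$\int_0^{\bar b}\phi>0,\qquad\text{where }\phi=\omega\,(\pi-1-2\eta).$$

For integer $x$, the variable $\sup_{y\ge x}\{|\Pi(y)-\Pi(x)-(y-x)|-\eta(y-x)\}$ has an exponential tail that does not depend on $x$. By the Borel–Cantelli lemma, almost surely
$$|\Pi(y)-\Pi(x)-(y-x)|\le\eta(y-x)+C\log(2+x)\qquad(0\le x\le y).$$
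Fix a surviving path with this property. Constants may now depend on the path. We have $X_t=O(\log N_t)$, and for large $t'\le t$,
$$v_t-v_{t-1}=\frac{k_iS_t+O(\log N_t)}{N_t},\tag{9}$$
$$S_t\le S_{t'}-\sum_{t'<j\le t}(F-\eta\mu)(b_j)+C\log N_{t'}.\tag{10}$$

The bid cannot stay at the cap forever, since then $e_t\to1-\pi(\bar b)<0$ and $v_t\to-\infty$. By Section C.1, there are therefore arbitrarily late times $t_0$ with $b_{t_0}=\bar b$ and $v_{t_0-1}\ge0>v_{t_0}$. Put $n=N_{t_0}$ and $\ell=\log n$. By (9), $S_{t_0}\le C\ell$.

Let $t_1\ge t_0$ be the first time that $S_t\le-\ell^3$. We claim that, as $n\to\infty$,
$$t_1-t_0=O(\ell^3),\qquad b_{t_1}=\bar b-o(1),\qquad v_{t_1}<0.\tag{11}$$
This is immediate if $t_1=t_0$, so suppose $t_1>t_0$. While the bid stays above $b^\circ$, (10) gives $S_t\le C\ell-c(t-t_0)$. For such $t<t_1$, it follows that $t-t_0=O(\ell^3)$ and $|S_t|\le\ell^3$. Since $|v_{t_0}|\le|v_{t_0}-v_{t_0-1}|$, (9) gives $|v_t|=O(\ell^6/n)$, and so $b_{t+1}\ge\bar b-O(\ell^9/n)$. Induction on $t$ proves the first two claims.

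For the third claim, $v$ can increase only during the first $O(\ell)$ periods after $t_0$, and by $O(\ell/n)$ each time. Its increment at $t_1$ is at most $-c\ell^3/n$. This proves (11).

We now show by induction that $v_t$ keeps decreasing. Let $t>t_1$, and suppose that $0>v_{t_1}\ge\dots\ge v_{t-1}$. For $t_1\le j<t$ we have $b_j-b_{j+1}=b_j|v_j|$, so
$$(F-2\eta\mu)(b_j)=b_j\phi(b_j)=\frac1{|v_j|}\int_{b_{j+1}}^{b_j}\phi+O(b_j-b_{j+1}).$$
The function $\phi$ changes sign once, from negative to positive. By (11), $\int_0^{b_{t_1}}\phi>0$ for large $n$. Hence $\int_x^{b_{t_1}}\phi\ge0$ for every $x\in[0,b_{t_1}]$.

The weights $1/|v_j|$ are positive and nonincreasing. By summation by parts, the main terms therefore have a nonnegative sum. The error terms telescope to $O(1)$. Substituting in (10), with $t'=t_1$, gives
$$S_t\le-\ell^3+C\ell-\eta(\Lambda_t-\Lambda_{t_1}).$$
Also $\log N_t\le C\ell+\log(1+\Lambda_t-\Lambda_{t_1})$. For large $n$, (9) now gives $v_t<v_{t-1}$, which completes the induction.

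Thus $v_t\le v_{t_1}<0$ for all $t\ge t_1$. The bid decays geometrically and $\Lambda_\infty<\infty$, contradicting survival. Hence $\mathbb P(L=\infty)=0$. □

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.* For part (a), increase $\omega$ smoothly on $(\max(1,b_+),\bar b]$ until the cap is loose. The original and modified systems agree until the bid leaves $[b_-,b_+]$. By Theorem 1(a), it leaves almost surely from every state. Apply this at each deterministic time.

For part (b), redefine $\mu$ below $\underline b$ so that $\mu(b)/b$ is smooth and positive on $[0,\bar b]$, with a sufficiently small integral over $[0,\underline b]$. The cap is then loose. The two systems agree until the bid falls below $\underline b$, and Theorem 1(a) shows that it does. □

*Proof of Corollary 2.* Here $V(b)=\nu(b-1)^2/2$. So $h_*=\nu/2$, and the cap is loose exactly when $\bar b>2$. The function $a$ is proportional to $h$. Since $F'=\nu(2b-1)$, symmetry about $b=1$ gives $r=a$.

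In the variable $x=(1+2k_d)h/k_p$, the equation for $f_s$ is Kummer's equation
$$xf''+(1-x)f'+\frac{2s}{1+2k_d}f=0,$$
whose regular solution is the stated one. For $k_d=0$ we obtain $f_1=1-2x+x^2/2$, whose first zero is $2-\sqrt2$. By Lemma 1, $\theta>1$ exactly when $\nu/(2k_p)<2-\sqrt2$. The limit of $\mathbb E[L]/m$ follows from Theorem 2(c) with $s=1$ and $h=0$. □
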